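# A Short Proof of the Insecurity Criterion for Distributed Consensus Estimation under False Data Injection Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns a steady-state consensus filter in which each sensor tests one residue built from its own estimate and one from each estimate it receives. For an adversary with access to all channels, Huang, Polycarpou, Yang, Li, and Tang characterized when a strictly stealthy attack can drive the error of a sensor to infinity. We give a short proof of their theorem for arbitrary random and data-dependent attacks. If their condition fails, one matrix identity expresses the effect of any attack through the residues at two consecutive times. If it holds, an explicit ramp diverges the error and changes no residue. We also prove their criterion for a fixed subset of attacked channels, for integrable attacks and divergence of the mean error. A three-sensor example shows that this second criterion does not extend to pathwise divergence under data-dependent attacks.

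## 1 Introduction

Cyber-physical systems are commonly monitored by statistical tests on residues. A basic security question is whether false data can pass these tests while making the estimation error unbounded. For a single estimator, algebraic answers were given in [1, 2]. Sui et al. [3] characterized vulnerability through left invertibility and unstable zero dynamics, and Sun et al. [4] extended that analysis to lifted systems. Both of these works use output-nulling subspaces, and both define stealthiness by a deterministic bound on the change in the monitored signal.

In a distributed filter such as that of [5], the estimates exchanged between sensors are also exposed. Zhou et al. [6] studied the case in which each sensor tests the estimates it receives. Huang et al. [7] added a test on the local estimate and required every residue to keep its Gaussian distribution. Their main result [7, Theorem 1] is a necessary and sufficient condition for a stealthy attack to diverge the error of a given sensor. They also state a version for a fixed subset of channels [7, Theorem 2].

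The proof in [7] is the only proof of the main result that we know. It separates four cases for the rank of the measurement matrix and splits each signal into null-space coordinates and a remainder. It then estimates the remainders, divides the recursion by a diverging norm, and passes to a limit. None of these steps is needed. Our contributions are the following.

1. We reprove [7, Theorem 1] for all attacks in its model (**Theorem 1**). Necessity follows from multiplying the filter recursion by one constant matrix. This device is borrowed from unknown-input observers [8]. Sufficiency uses the attack of [7], written in closed form.
2. We prove [7, Theorem 2] for integrable attacks and divergence of the mean error (**Theorem 2**). This covers the setting of the argument in [7] and includes the sufficiency part, which is omitted there.
3. We show that the necessity part of [7, Theorem 2] fails for pathwise divergence when the adversary uses intercepted data (**Proposition 1**). The example has a known initial process state.

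Section 2 describes the system, Section 3 proves the two theorems, Section 4 gives the example, and Section 5 concludes. The defense strategies of [7] are not treated here.

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathrm{null}(X)$ is the null space of $X$. The $i$th standard basis vector is $\theta_i$. The Gaussian distribution with mean zero and covariance $\Sigma$ is $\mathcal N(0,\Sigma)$.

## 2 System Description

We recall the model of [7].

### 2.1 Process Model

A process in $\mathbb R^n$ is observed by $N\ge2$ sensors:

$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k).\tag{1}$$

The vectors $x(0)$, $w(k)$, $v_i(k)$ are independent and zero-mean Gaussian, with covariances $\Pi_0\ge0$, $Q\ge0$, $R_i>0$. The sensors communicate over a directed graph with no self-loops and with Laplacian $L$. Channel $(i,j)$ carries data from sensor $j$ to sensor $i$. Sensor $i$ has in-neighbor set $\mathcal N_i$, of size $d_i$, and out-neighbor set $\overline{\mathcal N}_i$.

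### 2.2 Distributed Estimator

With $0<\varepsilon<1/\max_i d_i$, sensor $i$ computes

$$\hat x_i(k+1)=A\hat x_i(k)+K_i[y_i(k)-C_i\hat x_i(k)]-\varepsilon A\sum_{j\in\mathcal N_i}[\hat x_i(k)-\hat x_j(k)].\tag{2}$$

The standing hypotheses of [7] are as follows.

**Assumption 1.** The graph is strongly connected, $(A,Q^{1/2})$ is stabilizable, and $((I-\varepsilon L)\otimes A,\mathrm{diag}(C_i))$ is detectable. The filter starts in steady state. Thus the gains $K_i$ are constant, and $e_i(k)=x(k)-\hat x_i(k)\sim\mathcal N(0,\bar P_i)$ is independent of the noises at times $k$ and later.

Our proofs use only $d_i\ge1$ and the steady state. The values of the gains play no role.

### 2.3 False Data Detector

Sensor $i$ forms the residues $z_i(k)=y_i(k)-C_i\hat x_i(k)$ and $z_{ij}(k)=y_i(k)-C_i\hat x_j(k)$, $j\in\mathcal N_i$. They are zero-mean Gaussian, with covariances $\Sigma_i=C_i\bar P_iC_i^T+R_i$ and $\Sigma_{ij}=C_i\bar P_jC_i^T+R_i$. For a window length $J_i$ and a threshold $\zeta_i$, an alarm is raised at time $k$ if

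$$\sum_{t=k-J_i+1}^{k}z_i(t)^T\Sigma_i^{-1}z_i(t)>\zeta_i.\tag{3}$$

Each $z_{ij}$ is tested in the same way.

### 2.4 Attack Model

A superscript $a$ marks quantities under attack, and $\hat x_i^a(0)=\hat x_i(0)$. In its update and its residues, sensor $i$ now uses the received vector

$$\tilde x_{ij}^a(k)=\hat x_j^a(k)+\gamma_{ij}a_{ij}(k)\tag{4}$$

in place of the estimate of sensor $j$. Here $\gamma_{ij}\in\{0,1\}$ indicates whether the adversary can alter channel $(i,j)$. The injections $a_{ij}(k)$ are arbitrary random vectors. In particular, they may depend on intercepted data.

**Definition 1.** An attack is *strictly stealthy at sensor $i$* if $z_i^a(k)\sim\mathcal N(0,\Sigma_i)$ and $z_{ij}^a(k)\sim\mathcal N(0,\Sigma_{ij})$ for all $k$ and $j\in\mathcal N_i$. It is *strictly stealthy* if this holds at every sensor. We call it *silent* if every residue in the network equals its attack-free value at all times.

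A silent attack is strictly stealthy and causes no additional alarm.

### 2.5 Problems of Interest

We ask when a strictly stealthy attack can diverge the error $e_i^a(k)=x(k)-\hat x_i^a(k)$. We consider first an adversary with access to all channels, and then one with access to a fixed subset.

The mode of the limit $\|e_i^a(k)\|\to\infty$ is not specified in [7]. Theorem 1 gives either bounded second moments or almost sure divergence. It therefore holds whether the limit is taken almost surely, in probability, or in the first or second moment.

## 3 Security Analysis

Define the deviations of the local and the received estimates by

$$\delta_i=\hat x_i^a-\hat x_i,\qquad \delta_{ij}=\tilde x_{ij}^a-\hat x_j=\delta_j+\gamma_{ij}a_{ij}.$$

Then $\delta_i(0)=0$ and $e_i^a=e_i-\delta_i$. The residues change by

$$\Delta z_i:=z_i-z_i^a=C_i\delta_i,\qquad \Delta z_{ij}:=z_{ij}-z_{ij}^a=C_i\delta_{ij}.\tag{5}$$

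Subtracting (2) from its attacked version gives

$$\delta_i(k+1)=Au_i(k)-K_i\Delta z_i(k),\qquad u_i:=(1-\varepsilon d_i)\delta_i+\varepsilon\sum_{j\in\mathcal N_i}\delta_{ij}.\tag{6}$$

Let the columns of $\Xi^i$ form a basis of $\mathrm{null}(C_i)$.

### 3.1 Scenario I: the adversary can alter every channel

**Theorem 1** ([7, Theorem 1]). *Let Assumption 1 hold, let $\gamma_{st}=1$ on every channel $(s,t)$, and fix a sensor $i$. Some attack is strictly stealthy at sensor $i$ and diverges $e_i^a$ if and only if*

1. *$\mathrm{rank}(C_i)<n$, and*
2. *$\mathrm{rank}(A\Xi^i)=\mathrm{rank}([A\Xi^i,\Xi^ix])$ for some $x\ne0$.*

*More precisely, if either condition fails, then $\sup_k\mathbb E\|e_i^a(k)\|^2<\infty$ for every attack that is strictly stealthy at sensor $i$. If both hold, a deterministic silent attack gives $\|e_i^a(k)\|\to\infty$ almost surely.*

**Proof.** Write $C=C_i$. Condition 2 says that some nonzero vector of $\mathrm{null}(C)$ has the form $A\xi$ with $\xi\in\mathrm{null}(C)$. The existence of such a vector also implies condition 1. Hence the two conditions hold exactly when some $\xi$ satisfies

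$$C\xi=0,\qquad CA\xi=0,\qquad A\xi\ne0.\tag{7}$$

*Necessity.* Suppose that (7) has no solution. Then $A$ vanishes on $\mathrm{null}(C)\cap\mathrm{null}(CA)$, so its rows are linear combinations of the rows of $C$ and $CA$. Write $A=FC+GCA$, that is,

$$(I-GC)A=FC.\tag{8}$$

Multiplying (6) by $I-GC$ and using (5) gives

$$\delta_i(k+1)=G\,\Delta z_i(k+1)+H\,\Delta z_i(k)+\varepsilon F\sum_{j\in\mathcal N_i}\Delta z_{ij}(k),\tag{9}$$

where $H=(1-\varepsilon d_i)F-(I-GC)K_i$. Thus $e_i^a(k+1)$ is a fixed linear combination of $e_i(k+1)$ and of the attacked and attack-free residues of sensor $i$ at times $k$ and $k+1$. Under strict stealthiness, each of these vectors has a Gaussian distribution that does not depend on $k$. By the triangle inequality in $L^2$, $\sup_k\mathbb E\|e_i^a(k)\|^2<\infty$.

*Sufficiency.* Let $\xi$ satisfy (7), and choose one $j\in\mathcal N_i$. Inject

$$a_{ij}(k)=\varepsilon^{-1}\big[(k+1)\xi-(1-\varepsilon d_i)kA\xi\big],\qquad a_{si}(k)=-kA\xi\quad(s\in\overline{\mathcal N}_i),\tag{10}$$

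and nothing elsewhere. We claim that $\delta_i(k)=kA\xi$ and $\delta_s(k)=0$ for all $s\ne i$. This is true at $k=0$. If it is true at time $k$, then $\delta_{ij}(k)=a_{ij}(k)$, and every other channel delivers deviation zero. By (5) and (7), no residue changes at time $k$. Moreover, $u_i(k)=(k+1)\xi$ and $u_s(k)=0$ for $s\ne i$, so (6) gives the claim at time $k+1$.

The attack is therefore silent, and $e_i^a(k)=e_i(k)-kA\xi$. Since $\mathbb E\sum_{k\ge1}\|e_i(k)\|^2/k^2<\infty$, we have $e_i(k)/k\to0$ almost surely. Hence $\|e_i^a(k)\|\to\infty$ almost surely. ∎

The proof also gives an explicit bound. When (7) has no solution, (9) shows that every attack that is strictly stealthy at sensor $i$ satisfies

$$\big(\mathbb E\|\delta_i(k)\|^2\big)^{1/2}\le 2(\|G\|+\|H\|)\sqrt{\mathrm{tr}\,\Sigma_i}+2\varepsilon\|F\|\sum_{j\in\mathcal N_i}\sqrt{\mathrm{tr}\,\Sigma_{ij}}.$$

In addition, (7) replaces the search over $x$ in condition 2 by one comparison of ranks. The conditions of Theorem 1 hold exactly when

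$$\mathrm{rank}\begin{bmatrix}C_i\\C_iA\\A\end{bmatrix}>\mathrm{rank}\begin{bmatrix}C_i\\C_iA\end{bmatrix}.$$

**Remark 1.** The statement in [7] speaks of not triggering the alarm, which is formalized there as strict stealthiness. Identity (9) covers the literal reading too, because it holds on every sample path of every attack. Suppose that (7) has no solution and that sensor $i$ raises no alarm at times $k$ and $k+1$. By (3), its attacked residues at these times are bounded by a constant. By (9), $\|e_i^a(k+1)\|$ is then at most a constant plus an attack-free variable of bounded second moment. So if any attack gives $\|e_i^a(k)\|\to\infty$ in probability, the probability of an alarm at time $k$ or $k+1$ tends to one.

**Remark 2.** With $B=A\Xi^i$, unsolvability of (7) is the matching condition $\mathrm{rank}(CB)=\mathrm{rank}(B)$ of unknown-input observer theory [8]. Equation (8) expresses the corresponding decoupling $(I-GC)B=0$. The geometric reading of condition 2 is already noted in [7]. So is the idea of steering through one incoming channel while masking the outgoing ones, which appears in the proof of [7, Lemma 3]. The new step here is to obtain the whole necessity part from (9).

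### 3.2 Scenario II: the adversary can alter a fixed subset of channels

Now fix the indicators $\gamma_{ij}$. Let $\tilde C_i^a$ stack $C_i$ and all $C_s$ with $s\in\overline{\mathcal N}_i$ and $\gamma_{si}=0$. Let the columns of $\tilde\Xi^i$ form a basis of $\mathrm{null}(\tilde C_i^a)$. A product with an empty basis is read as the zero vector. Written sensor by sensor, the recursion in [7, Theorem 2] is

$$\tilde\Xi^i\alpha^i(k+1)=A\Big[(1-\varepsilon d_i)\tilde\Xi^i\alpha^i(k)+\varepsilon\sum_{j\in\mathcal N_i}\big((1-\gamma_{ij})\tilde\Xi^j\alpha^j(k)+\gamma_{ij}\Xi^i\alpha^{ij}(k)\big)\Big].\tag{11}$$

It is required for all $i$ and all $k\ge0$, and it starts from $\alpha^i(0)=0$ because $\delta_i(0)=0$. Let $\alpha$, $\delta$, and $e^a$ stack the $\alpha^i$, $\delta_i$, and $e_i^a$. For integrable injections, the mean error is $\mathbb Ee^a(k)=-\mathbb E\delta(k)$.

**Theorem 2** ([7, Theorem 2], for the mean error). *Under Assumption 1, some strictly stealthy attack with integrable injections gives $\|\mathbb E\delta(k)\|\to\infty$ if and only if*

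1. *$\mathrm{rank}(\tilde C_i^a)<n$ for some $i$, and*
2. *for some sequences $\alpha^{ij}$, (11) has a solution $\alpha$ that is not identically zero.*

*When these conditions hold, the attack can be chosen deterministic and silent.*

**Proof.** By (5), an attack is silent exactly when, at all times, $\delta_i\in\mathrm{null}(\tilde C_i^a)$ for every sensor and $\delta_{ij}\in\mathrm{null}(C_i)$ on every attacked channel. Substituting $\delta_i=\tilde\Xi^i\alpha^i$ and, on attacked channels, $\delta_{ij}=\Xi^i\alpha^{ij}$ turns (6) into (11). Conversely, every solution of (11) is realized by the injections $a_{ij}=\Xi^i\alpha^{ij}-\tilde\Xi^j\alpha^j$. Hence the two conditions say that some deterministic silent attack has $\delta\not\equiv0$.

*Necessity.* Strict stealthiness gives $\mathbb E\Delta z_i=0$ and $\mathbb E\Delta z_{ij}=0$. By linearity, the deterministic attack $\mathbb Ea$ is silent. Its deviation is $\mathbb E\delta\not\equiv0$.

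*Sufficiency.* We superpose shifted copies of one attack, as in [3, Lemma 3]. Let $a$ be deterministic and silent, and let $\tau$ be the first time with $\delta(\tau)\ne0$. For any scalars $c_t$, linearity and time invariance show that $a'(k)=\sum_{t=0}^kc_t\,a(k-t)$ is silent. Its deviation satisfies

$$\delta'(k+\tau)=c_k\delta(\tau)+\sum_{t<k}c_t\,\delta(k+\tau-t).$$

Choose $c_0,c_1,\dots$ in turn so that $\|\delta'(k+\tau)\|\ge k$. ∎

The argument in [7, Appendix B] takes expectations while treating $\alpha(k)$ as nonrandom. In that setting, $\delta(k)$ is a deterministic vector plus a term of bounded expected norm. It therefore diverges exactly when its mean does, and Theorem 2 applies. The next section shows that the mean in Theorem 2 cannot in general be replaced by sample paths.

## 4 An Example

Take $N=n=3$ and $\varepsilon=1/3$, with channels $(1,3)$, $(3,1)$, $(2,3)$, $(3,2)$. Only $(1,3)$ and $(2,3)$ are attacked. Let $Q=I$, $R_i=I$, $\Pi_0=0$, and

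$$A=\frac12\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix},\quad C_1=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix},\quad C_2=\begin{bmatrix}12&144&1\end{bmatrix},\quad C_3=\begin{bmatrix}0&0&1\end{bmatrix}.$$

The graph is strongly connected. The stabilizability and detectability conditions hold because $A$ is stable and $I-\varepsilon L$ is stochastic. The filter starts in steady state, as in Assumption 1.

**Proposition 1.** *For this system, condition 2 of Theorem 2 fails. Nevertheless, a strictly stealthy attack that depends only on the intercepted vector $\hat x_3(0)$ gives $\|\delta_3(k)\|\to\infty$ almost surely.*

**Proof.** Put $p=\theta_2-12\theta_1$ and $q=2\theta_1-24\theta_3$. Then

$$\mathrm{null}(C_2)\cap\mathrm{null}(C_3)=\mathrm{span}\{p\},\qquad Aq=p,\qquad C_2q=0,\qquad C_3Ap\ne0.$$

Consider first a silent attack. Both $u_1(k)$ and $\delta_1(k+1)=Au_1(k)$ lie in $\mathrm{null}(C_1)=\mathrm{span}\{\theta_1\}$. Since $A\theta_1=\theta_2/2$, this forces $\delta_1\equiv0$. Also $\delta_2(k)\in\mathrm{span}\{p\}$. If $\delta_3(k)=0$, then $\delta_3(k+1)=A\delta_2(k)/3$ must lie in $\mathrm{null}(C_3)$, so $\delta_2(k)=0$ and $\delta_3(k+1)=0$. By induction $\delta\equiv0$, and condition 2 fails.

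For the attack, we use a variant of the sign reversal in [9]. Since $x(0)=0$, the vector $g=\hat x_3(0)=-e_3(0)$ has distribution $\mathcal N(0,\bar P_3)$ and is independent of $v_1(0)$. Here $\bar P_3\ge Q>0$, because $w(k)$ enters $e_3(k+1)$ as an independent summand. Set

$$\eta=-2\,\frac{\theta_3^T\bar P_3^{-1}g}{\theta_3^T\bar P_3^{-1}\theta_3}.$$

Then $\eta\ne0$ almost surely. The map $g\mapsto g+\eta\theta_3$ is an orthogonal reflection for the inner product defined by $\bar P_3^{-1}$, so it preserves the distribution of $g$.

Let $b_0=b_1=0$ and $b_k=2^{k-2}\eta/36$ for $k\ge2$. Using $a_{s3}=\delta_{s3}-\delta_3$ for $s=1,2$, deliver the deviations

$$\delta_{13}(0)=\eta\theta_3,\qquad \delta_{13}(1)=-\tfrac13\eta\theta_1,\qquad \delta_{13}(k)=0\ \ (k\ge2),$$

$$\delta_{23}(k)=2b_kp-3b_{k+1}q.$$

The solution of (6) is

$$\delta_1(1)=\tfrac16\eta\theta_1,\qquad \delta_1(k)=0\ \ (k\ne1),\qquad \delta_2(k)=-b_kp,\qquad \delta_3(k)=b_k\theta_2.$$

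Indeed, these values give $C_i\delta_i(k)=0$ for all $i$, together with

$$u_1(0)=\tfrac13\eta\theta_3,\qquad u_1(k)=0\ \ (k\ge1),\qquad u_2(k)=-b_{k+1}q,\qquad u_3(k)=2b_{k+1}\theta_1.$$

In each case $Au_i(k)=\delta_i(k+1)$.

By (5), the only residue that changes is $z_{13}(0)$. It becomes $v_1(0)-C_1(g+\eta\theta_3)$, which has the same distribution as $v_1(0)-C_1g$. The attack is thus strictly stealthy, and $\|\delta_3(k)\|=|b_k|\to\infty$ almost surely. ∎

## 5 Conclusion

When all channels can be attacked, the criterion of [7] rests on an alternative from linear algebra. Either (7) has a solution and the silent ramp (10) diverges the error, or $A=FC_i+GC_iA$ and (9) bounds the error by the residues. For a fixed subset of channels, averaging and superposition give the criterion for divergence of the mean error under integrable attacks. Pathwise divergence under data-dependent attacks on a fixed subset requires a different criterion, which we have not determined.
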